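# Portfolio selection with a reference distribution in nearly linear time

Claude

*Autonomous unpublished manuscript*

Second degree stochastic dominance turns portfolio selection over $m$ equally probable scenarios into a linear problem with $m$ criteria. An investor can steer this problem with a reference distribution, asking for the portfolio that dominates it by the largest margin. The resulting linear program has exponentially many constraints, or many auxiliary variables, and cutting plane methods need about $mn^2$ operations for $n$ securities. In this paper it is shown that about $mn$ operations suffice when the scenarios are numerous. Suppose that the returns are bounded and that the portfolios form a normalized polytope of encoding length $q$. A randomized algorithm then reaches additive accuracy $\varepsilon$ in $O(mnL^{C}+(qL)^{C})$ operations on real numbers, where $L=\log(mq/\varepsilon)$ and $C$ is an absolute constant. Once $m$ exceeds a fixed power of $q$, this is the cost of reading the data, up to logarithmic factors. The same bound holds for feasible linear programs with any number of dominance constraints involving $m$ scenarios in total, if the constraints are to be met within $\varepsilon$.

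**Keywords:** portfolio selection, multiple criteria, stochastic dominance, linear programming, computational complexity

## 1. Introduction

An investor divides capital among $n$ securities for one period. The rates of return under $m$ equally probable scenarios form an $m\times n$ matrix $\mathbf R$. A portfolio $\mathbf x$ from a polytope $Q$ yields the achievement vector $\mathbf{Rx}$. Let $\bar\theta_k(\mathbf y)$ denote the sum of the $k$ smallest coefficients of $\mathbf y$. The weak equitable dominance $\mathbf y\succeq_e\mathbf v$ means that $\bar\theta_k(\mathbf y)\ge\bar\theta_k(\mathbf v)$ for $k=1,\dots,m$. It is equivalent (Marshall and Olkin [16]) to the second degree stochastic dominance

$$\sum_{i=1}^m (t-y_i)_+\le\sum_{i=1}^m (t-v_i)_+\quad\text{for all real } t. \tag{1}$$

Ogryczak [18] identified the undominated portfolios with the efficient solutions of a linear program with the $m$ criteria $\bar\theta_k(\mathbf{Rx})$. He left open how to solve large instances, and he proposed to explore the model interactively with a reference distribution. Such a method was developed by Roman et al. [20]. In the form due to Fábián et al. [7], the investor specifies a vector $\mathbf v$ of $m$ reference outcomes and solves

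$$\max\{\varphi(\mathbf x):\ \mathbf x\in Q\},\qquad \varphi(\mathbf x)=\min_{k=1,\dots,m}\frac{\bar\theta_k(\mathbf{Rx})-\bar\theta_k(\mathbf v)}{k}. \tag{2}$$

Thus $\varphi(\mathbf x)$ is the largest $\tau$ with $\mathbf{Rx}-\tau\mathbf e\succeq_e\mathbf v$, where $\mathbf e$ is the vector of ones. Closely related are the programs with dominance constraints of Dentcheva and Ruszczyński [5,6], and the efficiency tests of Post [19] and Kuosmanen [12].

Written in the portfolio variables, a dominance constraint consists of $2^m-1$ inequalities. One remedy is to add variables. The usual formulations have about $m^2$ of them (see Luedtke [15]), and the description of the permutahedron by Goemans [9] has $O(m\log m)$. Another remedy is to generate cuts (Rudolf and Ruszczyński [21]), each of which requires a multiplication by $\mathbf R$ and a sorting. With the cutting plane method of Jiang et al. [10] this takes $mn^2+n^3$ operations, up to logarithmic factors. To our knowledge, this is the best published bound for high accuracy when $\mathbf R$ is dense and $m$ is much larger than $n$.

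Programs with $m$ explicitly listed inequalities can be solved faster. Van den Brand et al. [4,3] obtained the bounds $mn+n^3$ and $mn+n^{2.5}$, again up to logarithmic factors. Liu et al. [14] obtained $mn+n^{11}$ for sums of convex functions, each depending on a bounded number of outcomes. These results do not give nearly linear time for (2), where every criterion depends on all the outcomes and on their unknown order.

In this paper we solve (2) to high accuracy in $mn$ operations, up to logarithmic factors and an additive term polynomial in the size of $Q$. The algorithm is randomized. Its main ingredient is a barrier function obtained by integrating over the thresholds $t$ in (1). We show that an approximate ordering of the outcomes can be carried from one portfolio to another at a cost proportional to the convexity gap of this barrier. Along the central path, that gap is quadratic in the length of the step. Very short steps therefore make even a large number of trial portfolios cheap.

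Several tools are borrowed. Path following is classical (Nesterov and Nemirovskii [17]). Detecting large changes by sketches over dyadic time windows comes from [4], and maintaining an order through local certificates is the idea of kinetic data structures (Basch et al. [2]). The derivative-free subroutine combines methods of Flaxman et al. [8] and of Awerbuch and Kleinberg [1].

The next section states the main result and its consequences. Section 3 introduces the barrier. In section 4 we show how to maintain the ordering, and in section 5 we assemble the algorithm.

## 2. The model

We assume that $m\ge2$ and that all entries of $\mathbf R$ and $\mathbf v$ lie in $[-1,1]$. The set $Q$ is a nonempty polytope in the ball $\|\mathbf x\|_1\le1$, given by rational linear constraints of encoding length $q\ge\max\{n,2\}$. For nonnegative weights totaling one, $q=O(n)$. Other bounded data, including bounded short sales, are covered by scaling.

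Fix $0<\varepsilon\le1/2$ and put $L=\log(mq/\varepsilon)$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides a fixed power of $L$. An *operation* is an arithmetic operation, a comparison, a logarithm, an exponential, or a draw of a uniform or normal random number.

**Theorem 1.** Under these assumptions, there is a randomized algorithm which performs $\tilde O(mn)+(qL)^{O(1)}$ operations and, with probability at least $1-\varepsilon$, returns $\mathbf x\in Q$ with $\varphi(\mathbf x)\ge\max_Q\varphi-\varepsilon$.

The proof occupies sections 3–5. The portfolio returned is nearly efficient, since no attainable vector dominates $\mathbf{Rx}+2\varepsilon\mathbf e$. With $\mathbf v=\mathbf{Rx}^0$, the theorem estimates the largest sure amount by which a given portfolio $\mathbf x^0$ can be dominated.

We will use the identity $\bar\theta_k(\mathbf y)=\max_t\{kt-\sum_i(t-y_i)_+\}$. It shows that

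$$\text{if (1) is violated by at most }\varepsilon,\text{ then }\ \bar\theta_k(\mathbf y)\ge\bar\theta_k(\mathbf v)-\varepsilon\ \text{ for all }k. \tag{3}$$

Consider now several dominance constraints:

$$\max\{\mathbf{cx}:\ \mathbf x\in Q,\ \ \mathbf R^s\mathbf x\succeq_e\mathbf v^s\ \text{ for } s=1,\dots,S\}. \tag{4}$$

A matrix $\mathbf R^s$ with one row gives an ordinary linear inequality.

**Corollary 1.** Suppose that (4) is feasible, that the matrices $\mathbf R^s$ have $m$ rows in total, and that all entries of $\mathbf c,\mathbf R^s,\mathbf v^s$ lie in $[-1,1]$. Within the bounds of theorem 1, one can find $\mathbf x\in Q$ such that $\mathbf{cx}$ is at least the optimal value minus $\varepsilon$, and $\bar\theta_k(\mathbf R^s\mathbf x)\ge\bar\theta_k(\mathbf v^s)-\varepsilon$ for all $s$ and $k$.

*Proof.* Let $G_s(t)$ be the right side of (1) minus the left side, for the $s$th constraint. For $t\ge1$ it equals $b_s=\mathbf e^{\rm T}(\mathbf R^s\mathbf x-\mathbf v^s)\in[-2m,2m]$. Add a scenario with outcome $3m-b_s$ and reference outcome $3m$. The new function $G_s$ is unchanged for $t\le1$, lies between $0$ and $b_s$ for $t\ge1$, and vanishes outside $[-1,5m]$. In particular its minimum is unchanged.

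Shift the outcomes and reference outcomes of group $s$ by $6ms$, and merge the groups. The shifted functions have disjoint supports. We obtain one dominance constraint with at most $2m$ scenarios, whose largest violation in (1) is the largest violation among the original constraints. Replacing $\mathbf x$ by $(\mathbf x/2,1/2)$ and dividing the data by a polynomial in $m$ restores our normalization.

Round the entries of $\mathbf c$ to within $\varepsilon/4$, add the constraint $\mathbf{cx}\ge\gamma$ to $Q$, and apply theorem 1 with a sufficiently small accuracy $\varepsilon'=(\varepsilon/mq)^{O(1)}$. The inequality $\varphi\ge-\varepsilon'$ bounds the violation of (1) by $2m\varepsilon'$. So, by (3), the result satisfies the required inequalities whenever $\gamma$ does not exceed the rounded optimal value. These inequalities can be checked by sorting. Bisection on $\gamma\in[-2,2]$, with an empty polytope counted as a failed check, completes the proof. $\square$

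The term $mn$ is needed even to estimate the optimal value.

**Proposition 1.** Let $\varepsilon<1/(2n)$. An algorithm that estimates the optimal value of (2) within $\varepsilon$, with probability at least $2/3$, must in the worst case read more than $mn/100$ entries of $\mathbf R$.

*Proof.* Let $Q$ be the simplex and $\mathbf v=\mathbf 0$, so that $\varphi$ is the worst outcome. Let each row contain a single 1, in an independent random position, and zeros elsewhere. The optimal value is at least $1/n$. It becomes 0 if the 1 in a random row is erased.

Suppose that at most $mn/100$ entries are read. Then at most $m/10$ rows have more than $n/10$ entries read. In any row, the 1 is among the first $\lfloor n/10\rfloor$ entries read with probability at most $1/10$. Hence the erasure is noticed with probability at most $1/5$, whereas distinguishing the two cases requires at least $1/3$. $\square$

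## 3. Barrier approach

We treat the margin $\tau$ as a variable. The set $Z=Q\times[-2,2]$ has diameter at most 6 in the norm $\|\cdot\|_1$. For $\xi=(\mathbf x,\tau)\in Z$ put $\mathbf y=\mathbf{Rx}-\tau\mathbf e\in[-3,3]^m$, and define the *slack function*

$$\sigma_\xi(t)=\varepsilon+\sum_{l=1}^m(t-v_l)_+-\sum_{i=1}^m(t-y_i)_+ .$$

It is concave in $\xi$ and $m$-Lipschitz in both $\xi$ and $t$. It is at most $5m$, and it is constant on each of the half-lines $t\le-3$ and $t\ge3$.

Let $T=[-4,4]$, and let $D$ be the set of $\xi\in Z$ with $\sigma_\xi>0$ on $T$. By (3),

$$\varphi(\mathbf x)\ge\tau-\varepsilon\quad\text{for }(\mathbf x,\tau)\in D. \tag{5}$$

Conversely, $\sigma_\xi\ge\varepsilon$ whenever $\tau\le\varphi(\mathbf x)$. As $|\varphi|\le2$, this applies to an optimal portfolio paired with its value. It also applies to $\xi^0=(\mathbf x^0,-2)$, where $\mathbf x^0\in Q$ is arbitrary and fixed.

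Put

$$\Lambda=\frac{4m}{\varepsilon},\qquad \underline\sigma=10^{-8}\Big(\frac{\varepsilon}{m}\Big)^6,\qquad \underline\rho=\frac{\underline\sigma}{2m},\qquad \omega(t)=\sum_{l=1}^m\frac1{|t-v_l|+\underline\rho}.$$

Then $M=\int_T\omega(t)\,dt=O(mL)$. Our barrier on $D$ is

$$\Phi(\xi)=-\frac1M\int_T\omega(t)\log\sigma_\xi(t)\,dt+\log\int_T\sigma_\xi(t)^{-2}\,dt. \tag{6}$$

The first term will restrain the movement of most outcomes. The second keeps every constraint satisfied.

The geometric mean and the power mean of order $-2$ are concave and increasing. Hence both terms of (6) are convex. Moreover $P=\exp(-\Phi/3)$ is concave, being proportional to a weighted geometric mean of those two means. If $\min_t\sigma_\xi(t)=s$, then $\sigma_\xi\le2s$ on a subinterval of $T$ of length $s/(5m)$. Therefore

$$\Phi(\xi)\ge-\log(100m^2s), \tag{7}$$

and the sublevel sets of $\Phi$ are compact.

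We measure the distance between points of $D$ by the convexity gap

$$J(\xi,\xi')=\Phi(\xi)+\Phi(\xi')-2\Phi\Big(\frac{\xi+\xi'}2\Big).$$

For a convex 1-Lipschitz cost $\chi$ on $Z$ and $\lambda>0$, let

$$f_\lambda=\Phi+\lambda\chi,\qquad g_\lambda=f_\lambda-\min_D f_\lambda.$$

**Proposition 2.** Let $\xi,\xi'\in D$.

(a) $J(\xi,\xi')\le g_\lambda(\xi)+g_\lambda(\xi')$.

(b) If $|h|\le\lambda/2$, then $g_{\lambda+h}(\xi)\le2g_\lambda(\xi)+12(h/\lambda)^2$.

(c) If $\lambda\le\Lambda$ and $g_\lambda(\xi)\le1$, then $\sigma_\xi\ge\underline\sigma$ and $\chi(\xi)\le\inf_D\chi+7/\lambda$.

*Proof.* Part (a) follows from the convexity of $\chi$, since $g_\lambda\ge0$ at the midpoint.

For (b), let $\xi_1,\xi_2$ be minimizers for $\lambda_1<\lambda_2$, and put $d=\chi(\xi_1)-\chi(\xi_2)$. Moving from either point toward the other cannot decrease its objective. Since $P$ is concave and $\chi$ is convex, this gives

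$$\frac{P(\xi_2)}{P(\xi_1)}\le1-\frac{\lambda_1d}3,\qquad \frac{P(\xi_1)}{P(\xi_2)}\le1+\frac{\lambda_2d}3 .$$

Multiplying, we get $0\le d\le3(\lambda_2-\lambda_1)/(\lambda_1\lambda_2)$. The cost of a minimizer is a supergradient of the concave function $F(\lambda)=\min f_\lambda$. So $F$ has a $(12/\lambda^2)$-Lipschitz derivative on $[\lambda/2,3\lambda/2]$, and

$$g_{\lambda+h}(\xi)+g_{\lambda-h}(\xi)-2g_\lambda(\xi)=2F(\lambda)-F(\lambda+h)-F(\lambda-h)\le12(h/\lambda)^2 .$$

Now use $g_{\lambda-h}\ge0$.

For (c), move from $\xi$ the fraction $1/(6\Lambda)$ of the way to $\xi^0$. The slack there is at least $\varepsilon^2/(24m)$, and $\lambda\chi$ grows by at most 1. Hence $\Phi(\xi)\le2+\log8+3\log(24m/\varepsilon^2)$, and (7) gives $\sigma_\xi\ge\underline\sigma$. Finally, $P\ge P(\xi)/2$ at the midpoint of $\xi$ and any $\xi'\in D$. Hence $\lambda(\chi(\xi)-\chi(\xi'))/2\le1+3\log2<7/2$. $\square$

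We next determine how precisely an outcome needs to be known. For $s>0$, let $\rho(t,s)$ be the solution $r$ of

$$\sum_l\big(r-|t-v_l|\big)_+=s .$$

After sorting $\mathbf v$ and storing its partial sums, we can compute it in $\tilde O(1)$ operations. It is 1-Lipschitz in $t$. The left side is convex in $r$ and vanishes at 0, so

$$\rho(t,s)\le\rho(t,us)\le u\,\rho(t,s)\quad\text{for }u\ge1. \tag{8}$$

For a fixed $\xi\in D$ we write

$$\sigma=\sigma_\xi,\qquad\rho(t)=\rho(t,\sigma(t)),\qquad\kappa(t)=1+\sigma(t)/\rho(t).$$

Note that $\rho\le10$ on $T$. Positivity of the slack forces it to be regular on the scale $\rho$.

**Proposition 3.** Let $\sigma_0=\sigma(t_0)$ and $\rho_0=\rho(t_0)$.

(a) At most $2\sigma_0/\rho_0$ reference outcomes and at most $6\sigma_0/\rho_0$ outcomes $y_i$ lie within $\rho_0/2$ of $t_0$.

(b) If $|t-t_0|\le\rho_0/100$, then $\sigma(t)/\sigma_0$ and $\rho(t)/\rho_0$ lie in $[1/2,2]$.

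*Proof.* For $0\le r\le\rho_0$ we have

$$\sigma(t_0+r)+\sigma(t_0-r)+\sum_i\big(r-|y_i-t_0|\big)_+=2\sigma_0+\sum_l\big(r-|v_l-t_0|\big)_+\le3\sigma_0 ,$$

and all terms are nonnegative. Taking $r=\rho_0$, and recalling the definition of $\rho_0$, gives (a).

On $[t_0-\rho_0/2,t_0+\rho_0/2]$ the values of $\sigma$ lie in $[0,3\sigma_0]$. So its mean slope there is at most $3\sigma_0/\rho_0$ in absolute value. By (a), the slope varies by at most $8\sigma_0/\rho_0$. Thus $|\sigma(t)-\sigma_0|\le0.11\sigma_0$ in (b). The bound on $\rho$ follows from (8) and the Lipschitz property. $\square$

Let $\xi'$ be a second point, with outcomes $y_i'$ and slack $\sigma'$. Primes always refer to this point, and $\Delta$ denotes the change from $\xi$ to $\xi'$. Let $S_i$ be the segment between $y_i$ and $y_i'$. The *tent* of a segment is the distance from $t$ to its complement. It decreases when the segment shrinks, and its integral is a quarter of the squared length.

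Let $E(t)$ be the sum of the tents of all the $S_i$. Define a measure on $T$ by

$$d\pi=\min\Big\{1,\ \Big(\frac{\Delta\sigma}{\sigma}\Big)^2+\frac E\sigma\Big\}\,\frac{\kappa}{\rho}\,dt. \tag{9}$$

All work on the ordering will be charged to this measure.

**Proposition 4.** If $\sigma\ge\underline\sigma/2$ and $\xi'\in D$, then $\omega\ge\kappa/(4\rho)$, and

$$\pi(T)=O\big(mL\,J(\xi,\xi')\big),\qquad \sum_i\min\Big\{1,\Big(\frac{\Delta y_i}{\rho(y_i)}\Big)^2\Big\}=O\big(\pi(T)\big).$$

*Proof.* At least $\max\{1,\sigma/\rho\}\ge\kappa/2$ reference outcomes lie within $\rho$ of $t$. Also $\rho\ge\sigma/m\ge\underline\rho$. This gives $\omega\ge\kappa/(4\rho)$.

The slack at the midpoint of $\xi$ and $\xi'$ is $(\sigma+\sigma'+E)/2$. Since the second term of (6) is convex,

$$MJ\ge\int_T\omega\Big[\log\Big(1+\frac{(\Delta\sigma)^2}{4\sigma\sigma'}\Big)+2\log\Big(1+\frac{E}{\sigma+\sigma'}\Big)\Big]dt .$$

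If $\sigma'\ge2\sigma$, the bracket is at least $\log(9/8)$. Otherwise its denominators are at most $8\sigma^2$ and $3\sigma$. In both cases it is at least a constant times the minimum in (9). This bounds $\pi(T)$.

For the last estimate, shrink $S_i$ to the segment starting at $y_i$ of length $d_i=\min\{|\Delta y_i|,\rho(y_i)/100\}$. Let $E_0\le E$ be the sum of the new tents. If the $i$th segment contains $t$, then $d_i\le\rho(t)/50$ by proposition 3(b). So $E_0\le\sigma$ by proposition 3(a), and the density (9) is at least $E_0/\rho^2$. Its integral is $\Omega(\sum_id_i^2/\rho(y_i)^2)$. $\square$

## 4. Lazy ordering of outcomes

Let $N$ be a power of two between $(qL)^{C_0}$ and $2(qL)^{C_0}$, and put $\delta=N^{-2}$. The constant $C_0$ will be chosen in section 5. Let $\eta=1/(C_1L)$, where $C_1$ is a sufficiently large constant; in particular, $\log_2N+2\le1/(8\eta)$. The words *with high probability* allow a failure probability $e^{-CL}$, where the constant $C$ can be made as large as we wish.

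Instead of the outcomes we store their approximations, together with a grid of thresholds of local spacing about $\eta^2\rho$. For a dyadic rational $a$, let $h(a)$ be the largest number $2^k\le4$, with $k$ an integer, of which $a$ is an integer multiple.

A *record of age* $\alpha\le1/(8\eta)$ at $\xi\in D$ consists of

- a stored value $\bar y_i\in[-3,3]$ and a width $w_i$ for each scenario;
- a finite set of dyadic *checkpoints* $a\in T$, each with a level $\bar\sigma_a$.

With $u=e^{4\eta\alpha}<2$, we require:

(R1) $\sigma\ge\underline\sigma/u$.

(R2) $w_i$ is within a factor $u$ of $\rho(\bar y_i)$, and $|y_i-\bar y_i|\le\alpha\eta^3w_i$.

(R3) $\bar\sigma_a$ is within a factor $u$ of $\sigma(a)$. Every dyadic $a\in T$ with $h(a)\ge u\eta^2\rho(a)$ is a checkpoint, and every checkpoint has $h(a)\ge\eta^2\rho(a)/u$.

The ends of $T$ are checkpoints. A closed interval $W$ between consecutive checkpoints is called a *cell*, and its left end is denoted by $a$. We put

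$$\bar\rho_a=\rho(a,\bar\sigma_a),\qquad B_W=\{t\in T:\ |t-a|\le\rho(a)/100\}.$$

By (8), $\bar\rho_a$ is within a factor 2 of $\rho(a)$. By (R3) and proposition 3(b),

$$\eta^2\rho(a)/4\le|W|\le8\eta^2\rho(a), \tag{10}$$

and each point lies in $O(\eta^{-2})$ of the sets $B_W$. Since $\int_Tdt/\rho\le4M$, there are $\tilde O(m)$ cells.

The stored order defines, for each threshold $t$, the affine function

$$\ell_t(\xi)=\varepsilon+\sum_l(t-v_l)_+-\sum_{i:\ \bar y_i<t}(t-y_i).$$

We keep the $\bar y_i$ in a balanced search tree. Each node holds the number of scenarios below it and the sum of their rows. Changing one $\bar y_i$, or forming one $\ell_t$, then takes $\tilde O(n)$ operations.

Say that scenario $i$ is *close to* $t$ if $|t-\bar y_i|\le\eta^2\rho(\bar y_i)$. In that case $\rho(\bar y_i)\le2\rho(t)$. By (R2), $|y_i-\bar y_i|\le\eta^2\rho(\bar y_i)$. Proposition 3 therefore gives

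$$\#\{i:\ |\bar y_i-t|\le\rho(t)/100\}\le6\sigma(t)/\rho(t), \tag{11}$$

and this set includes all scenarios close to $t$.

The contribution of scenario $i$ to $\ell_t(\xi)-\sigma(t)$ lies between 0 and $|y_i-\bar y_i|$. It vanishes unless $t$ is between $y_i$ and $\bar y_i$. So only scenarios close to $t$ contribute, and

$$0\le\ell_t(\xi)-\sigma(t)\le12\eta^2\sigma(t). \tag{12}$$

To discover changes we use a standard heavy hitter sketch (cf. [4]).

**Proposition 5.** An array of $\tilde O(m)$ linear forms $\psi_s$ in $n+1$ variables can be maintained with $\tilde O(n)$ operations per replacement, so as to answer the following query. Given $\mathbf z$, list all $s$ with $|\psi_s(\mathbf z)|\ge1$. If the forms and $\mathbf z$ are independent of the random choices of the structure, then with high probability the answer is exact and takes $\tilde O(n(1+X))$ operations, where $X=\sum_s\min\{1,\psi_s(\mathbf z)^2\}$.

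*Proof.* Give each position $s$ an independent standard normal vector $\mathbf g_s$ of dimension $k=O(L)$. At each node of a balanced binary tree over the positions, store the matrix of the map $\mathbf z\mapsto k^{-1/2}\sum\psi_s(\mathbf z)\mathbf g_s$, where the sum is over the positions below the node. With high probability, the squared norm of this vector is within a factor 2 of $\sum\psi_s(\mathbf z)^2$ at every node (Johnson and Lindenstrauss [11]).

Descend from the root through the nodes whose estimate is at least $1/2$, and evaluate the forms at the leaves reached. Each such node contributes at least $1/4$ to $X$. So there are at most $4X$ of them on each level. $\square$

With every record we store in this structure the forms $y_i/(\eta^3w_i)$ and, for each cell, the linear part of $\ell_a/(\eta\bar\sigma_a)$. Unused positions hold zero. We also keep the cells in a search tree with the weights $|W|/\bar\sigma_a^2$.

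Suppose that $\sigma$ can be evaluated exactly on an interval $V$. Then the points of $V$ with $h(a)\ge\eta^2\rho(a)$ can be listed by a *scan*. At position $t$, test the $O(\eta^{-2})$ points of $V\cap[t,t+\rho(t)/100]$ with $h(a)\ge\eta^2\rho(t)/2$, and advance by $\rho(t)/100$. By proposition 3(b), nothing is missed and the number of evaluations is

$$O\Big(\eta^{-2}\Big(1+\int_V\frac{dt}{\rho(t)}\Big)\Big). \tag{13}$$

In particular, if $\sigma_\xi\ge\underline\sigma$, we can build a record of age 0 in $\tilde O(mn)$ operations, by setting $\bar y_i=y_i$ and scanning $T$.

Now let a record of age $\alpha\le1/(8\eta)-1$ at $\xi$ be given. Let $\xi'$ be any point of $Z$, not necessarily in $D$. The *update* to $\xi'$ has five steps.

1. Query the sketch with $\xi'-\xi$. Call scenario $i$ *fast* if $|\Delta y_i|\ge\eta^3w_i$, and *slow* otherwise. Let $H_i$ be the smallest interval containing $\bar y_i$, $y_i$ and $y_i'$. Find the cells that meet $H_i$ for some fast $i$. For a cell $W$, let $n_W$ be the number of such $i$.

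2. Reset $\bar y_i$ to $y_i'$ for the fast scenarios, and denote the resulting affine functions by $\ell_t^{*}$. Call a cell *bad* if
$$n_W>\bar\sigma_a/\bar\rho_a\qquad\text{or}\qquad|\ell_a^{*}(\xi')-\ell_a(\xi)|\ge\eta\bar\sigma_a, \tag{14}$$
and *good* otherwise. Test the cells with $n_W>0$ directly. For the others $\ell_a^*=\ell_a$, so the query has already listed the bad ones.

3. For every bad cell, reset $\bar y_i$ to $y_i'$ for the slow scenarios whose old stored value is within $\bar\rho_a/200$ of $a$. Denote the resulting affine functions by $\ell_t^{**}$.

4. Check that $\ell^{**}_t(\xi')\ge\underline\sigma$ at the ends of every bad cell and at the reference outcomes in it. If not, give up.

5. For every scenario that was reset, put $w_i=\rho(t,\ell^{**}_t(\xi'))$ with $t=y_i'$. Replace the checkpoints in each bad cell by a scan that uses $\ell^{**}_t(\xi')$ as the slack, and take these values as the new levels. Replace the forms and weights that have changed.

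**Proposition 6.** Suppose that the query is answered exactly. If the update does not give up, then $\xi'\in D$ and the result is a record of age $\alpha+1$ at $\xi'$. If $\sigma'\ge\underline\sigma$, the update does not give up.

*Proof.* Closeness refers to the old record. For a slow scenario,

$$|y_i'-\bar y_i|\le(\alpha+1)\eta^3w_i\le\eta^2\rho(\bar y_i).$$

So a slow scenario is close to every point of $H_i$. The argument for (12) shows that $\ell_t^*(\xi')$ and $\ell_t^{**}(\xi')$ both lie between $\sigma'(t)$ and $\sigma'(t)+12\eta^2\sigma(t)$.

Consider a cell with $n_W\le\bar\sigma_a/\bar\rho_a$. At $t\in W$, the absolute slope of $\Delta\sigma$ is at most the number of segments $S_i$ containing $t$. By (11), this is at most $n_W+6\sigma(t)/\rho(t)=O(\sigma(a)/\rho(a))$. With (10) and (12) we obtain

$$\Delta\sigma(t)=\ell_a^*(\xi')-\ell_a(\xi)+O(\eta^2\sigma(a))\quad\text{for }t\in W. \tag{15}$$

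The proof of proposition 3 gives $\sigma(t)\ge0.89\,\sigma(a)$ on $W$. So on a good cell $|\Delta\sigma|\le3\eta\sigma$, and $\sigma'$ is within a factor $e^{4\eta}$ of $\sigma$.

If $t$ lies in a bad cell, every scenario close to $t$ has its old stored value within $12\eta^2\rho(a)\le\bar\rho_a/200$ of $a$. It has therefore been reset. Hence $\ell_t^{**}(\xi')=\sigma'(t)$ on bad cells. The function $\sigma'$ is concave between consecutive reference outcomes. So step 4 is passed exactly when $\sigma'\ge\underline\sigma$ on all bad cells. In that case (R1) holds at $\xi'$, we have $\xi'\in D$, and the scans in step 5 are valid.

Condition (R3) holds on bad cells by construction. At the remaining points it follows from the bound on good cells and (8). A scenario that was not reset has its stored value in a good cell, which gives (R2) for it. For a reset scenario, (R2) holds because $\ell_t^{**}(\xi')=(1+O(\eta^2))\sigma'(t)$ on all of $T$. $\square$

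The next assertion is the central estimate.

**Proposition 7.** If $\sigma'\ge\underline\sigma$, then the query in step 1 has $X=\tilde O(mJ(\xi,\xi'))$. The rest of the update takes $\tilde O(n(1+mJ(\xi,\xi')))$ operations.

*Proof.* By proposition 4, it suffices to prove these bounds with $\pi(T)$ in place of $mJ$. As $w_i\ge\rho(y_i)/4$, the same proposition shows that the scenario forms contribute $\tilde O(\pi(T))$ to $X$. This also bounds the number of fast scenarios. Below, $\sigma,\rho,\kappa$ without an argument are taken at the left end $a$ of the cell considered.

*Cells met by fast scenarios.* We claim that

$$\pi(B_W)=\Omega\big(\eta^6\min\{n_W,\kappa\}\big). \tag{16}$$

Let $i$ be fast and let $H_i$ meet $W$. Either $S_i$ meets $W$, or a point of $W$ lies between $\bar y_i$ and $y_i$. In both cases $S_i$ has a point within $12\eta^2\rho$ of $a$. If $|S_i|\ge\rho/200$, it contains a segment of length $\rho/200$ inside $B_W$. Otherwise $S_i\subset B_W$, so that $w_i\ge\rho/8$ and $|S_i|\ge\eta^3\rho/8$.

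Thus $S_i\cap B_W$ always contains a segment of length $\eta^3\rho/8$. Choose such segments for $\min\{n_W,\lfloor\kappa\rfloor\}$ scenarios, and let $E_0\le E$ be the sum of their tents. On $B_W$ we have $E_0(t)\le\kappa\rho$ and $\sigma(t)\le2\kappa\rho$. So the density (9) is $\Omega(E_0(t)/\rho^2)$ there, and integration gives (16). Since the sets $B_W$ overlap $O(\eta^{-2})$ times, there are $\tilde O(\pi(T))$ cells with $n_W>0$.

*Bad cells.* If the first condition in (14) holds, then $n_W\ge\kappa/5$, and (16) applies. If only the second holds, then (15) gives $|\Delta\sigma(t)|=\Omega(\eta\sigma)$ on $W$. By (10), $\pi(W)=\Omega(\eta^4\kappa)$. Together these give

$$\sum_{W\text{ bad}}\kappa(a)=\tilde O(\pi(T)). \tag{17}$$

*Forms of the cells.* A cell with $n_W>0$ contributes at most 1 to $X$. Let $n_W=0$ and $t\in W$. The contribution of scenario $i$ to $\Delta\sigma(t)-\Delta\ell_a$ is at most $|\Delta y_i|$ in absolute value, and it vanishes unless $H_i$ meets $W$.

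Let $I_W$ be the set of scenarios for which $H_i$ meets $W$. They are slow, so $|I_W|\le6\sigma/\rho$ by (11). In particular, $\rho/\sigma\le6$ unless $I_W$ is empty. The Cauchy–Schwarz inequality gives

$$\Big(\frac{\Delta\ell_a}{\sigma}\Big)^2\le2\Big(\frac{\Delta\sigma(t)}{\sigma}\Big)^2+72\sum_{i\in I_W}\Big(\frac{\Delta y_i}{\rho}\Big)^2 .$$

Truncating at 1 and averaging over $t\in W$, we get

$$\min\Big\{1,\Big(\frac{\Delta\ell_a}{\sigma}\Big)^2\Big\}=O\Big(\eta^{-2}\pi(W)+\sum_{i\in I_W}\Big(\frac{\Delta y_i}{\rho(y_i)}\Big)^2\Big).$$

A slow scenario has $|\Delta y_i|\le\rho(y_i)$, and by (10) it belongs to $O(1)$ sets $I_W$. Summing over the cells and using proposition 4 proves the bound on $X$.

*Operations.* In step 1 we sort the ends of the intervals $H_i$ of the fast scenarios and list the cells meeting their union. Each $n_W$ is then found by binary search. So steps 1 and 2 cost $\tilde O(n)$ per fast scenario and per cell listed. By (11) and proposition 3(a), steps 3 and 4 need $O(\kappa)$ resets and evaluations per bad cell.

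For the scan, note that $\rho'(t)$ is at least $\underline\rho$ and at least the distance from $t$ to the nearest reference outcome. At most $2\kappa$ reference outcomes lie within $\rho/2$ of $a$, and the others are farther than $|W|$ from $W$. Hence $\int_Wdt/\rho'(t)=O(\kappa L)$. By (13), the scan costs $\tilde O(n\kappa)$.

Finally, the form of a surviving checkpoint changes only if a stored value crosses it. For a fast scenario this implies $n_W>0$, while a reset slow scenario crosses $O(1)$ old checkpoints. Now (17) completes the proof. $\square$

We will try points $\xi'$ without knowing $J(\xi,\xi')$. An *update with budget* $B\ge\delta$ is defined as follows. First estimate $X$ within $\tilde O(m\delta)$ by evaluating $O(\delta^{-2}L)$ uniformly sampled positions of the array. Give up if the estimate exceeds the bound of proposition 7 for $J=B$ by more than this error. Otherwise complete the query. Run the remaining steps, giving up if they exceed the operation bound of proposition 7 for $J=B$. All writes to memory are logged, so an update can be undone at the same cost.

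With high probability, such an update takes

$$\tilde O(mnB)+(qL)^{O(1)} \tag{18}$$

operations, any record it returns is valid, and it does return a record when $J\le B$ and $\sigma'\ge\underline\sigma$.

The independence required in proposition 5 holds although the points are chosen adaptively. Consider an ideal run in which all queries are answered exactly. No decision depends on the duration of a query, so this run is independent of the vectors $\mathbf g_s$. With high probability the sketch is accurate on all its queries, and then the actual run coincides with it.

## 5. Solution technique

The algorithm uses only approximate values of the barrier. A record makes them available by sampling.

**Proposition 8.** Given a record at $\xi$ and $0<\gamma<1$, one can estimate $\Phi(\xi)$ within $\gamma$, with high probability, in $(nL/\gamma)^{O(1)}$ operations.

*Proof.* First fix $t$, and compute $\ell_t(\xi)$ and $\hat\rho=\rho(t,\ell_t(\xi))$. By (12), these are within a factor 2 of $\sigma(t)$ and $\rho(t)$. The difference $\ell_t(\xi)-\sigma(t)$ is a sum over the scenarios with $|\bar y_i-t|\le\hat\rho/200$. By (11) it has at most $6\sigma(t)/\rho(t)$ terms, each in $[0,\rho(t)]$.

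The search tree lets us count these scenarios and sample them uniformly. One term costs $O(n)$ operations. By Hoeffding's inequality, $(L/\gamma)^{O(1)}$ samples give $\sigma(t)$ with relative error $\gamma/20$.

The first term of (6) is the mean of $-\log\sigma(t)$ under the density $\omega/M$, and $|\log\sigma|=O(L)$. This density is a mixture of $m$ explicit densities, so it can be sampled by inversion after $O(m)$ preprocessing, done once.

For the second term, choose a cell with probability proportional to $|W|/\bar\sigma_a^2$, and choose $t$ uniformly in it. The integral is the total weight times the mean of $(\bar\sigma_a/\sigma(t))^2$, a quantity in $[1/16,16]$. Hoeffding's inequality applies to both means. $\square$

Optimization from approximate membership tests is well understood (see Lee et al. [13]). We need a version in which the precision of the test does not depend on the shape of the set. We derive it from [8] and [1].

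**Proposition 9.** Let $K\subset\mathbb R^d$ be a compact convex set containing $\mathbf 0$. Suppose that a test accepts every point of $(1-\beta)K$ and no point outside $K$, where $\beta=(2d)^{-C}$ for a sufficiently large absolute constant $C$. Suppose that we know a basis $\mathbf b_1,\dots,\mathbf b_d\in K$ in which all coordinates of points of $K$ are at most $H$ in absolute value. Let $\psi$ be linear with $|\psi|\le1$ on $K$. Then, with probability at least $1-p$, one can find a point of $K$ maximizing $\psi$ within $1/10$. The number of tests and operations is polynomial in $d$, $\log H$ and $\log(1/p)$.

*Proof.* Work in the coordinates of the current basis, and let $K'=K\cap[-4,4]^d$. This set contains $\mathbf 0$ and the unit vectors. It therefore contains the ball of radius $1/(2d)$ about $\mathbf o=\mathbf e/(2d)$, and also the point $2\mathbf o$. For $\mathbf z\in K'$,

$$(1-2\beta)\mathbf z+\beta(2\mathbf o)\in(1-\beta)K'.$$

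Let $G$ be the gauge of $K'$ centered at $\mathbf o$. It is convex and $2d$-Lipschitz. Restricted to the cube, the test accepts when $G\le1-2\beta$ and rejects when $G>1$. So, for $\mathbf z\in[-5,5]^d$, bisection on the segment from $\mathbf o$ to $\mathbf z$ gives $\max\{G(\mathbf z),1\}$ within $(2d)^{O(1)}\beta$. It also gives a point of $K'$ within $(2d)^{O(1)}\beta$ of the radial projection $\hat{\mathbf z}$ of $\mathbf z$ onto $K'$.

Let $\psi_0$ be linear with coefficients in $[-1,1]$, and put

$$F(\mathbf z)=-\psi_0(\mathbf z)+5d\,(G(\mathbf z)-1)_+ .$$

This convex function equals $-\psi_0$ on $K'$, and $F(\mathbf z)\ge-\psi_0(\hat{\mathbf z})$ everywhere. Its values on $[-5,5]^d$ and its Lipschitz constant are polynomially bounded in $d$.

For $\mathbf u$ uniform on the unit sphere, $(d/s)F(\mathbf z+s\mathbf u)\mathbf u$ is an unbiased estimate of the gradient of the average of $F$ over the ball of radius $s$ [8]. Our evaluation error adds a bias of at most $(2d)^{O(1)}\beta/s$. Choose $s$, and then $\beta$, inverse polynomial in $d$. Projected stochastic gradient descent on $[-4,4]^d$ then reaches expected error $1/100$ in polynomially many steps. By Markov's inequality, the best of logarithmically many runs maximizes $\psi_0$ over $K'$ within $1/10$, with the required probability.

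Apply this to each coordinate and its negative. If a point with $|z_j|\ge2$ is found, let it replace $\mathbf b_j$ and start again. The absolute determinant of the basis at least doubles, so this happens at most $\log_2(d!\,H^d)$ times. If no such point is found, then $K'\subset[-3,3]^d$, and $K=K'$ by convexity. We then take $\psi_0=\psi$. $\square$

These tools allow us to recenter a point that is already near the path.

**Proposition 10.** Let $\lambda\le\Lambda$, and let $\chi$ be computable in $O(n)$ operations. Suppose that we hold a record of age at most $\log_2N+1$ at a point $\xi$ with $g_\lambda(\xi)\le5\delta$. If $C_0$ is large enough, then a point $\xi^+$ with $g_\lambda(\xi^+)\le\delta$ can be found in $\tilde O(mn/N)+(qL)^{O(1)}$ operations, except with probability $\varepsilon/N^2$. The record is left unchanged.

*Proof.* Define

$$K=\Big\{(\xi'-\xi,z):\ \xi'\in D,\ \ \frac{f_\lambda(\xi')-f_\lambda(\xi)}{\delta}-2\le z\le1\Big\}.$$

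This is a compact convex set containing the origin. We consider it in its linear span, of dimension $d\le n+2$. Its points have $-7\le z\le1$ and $g_\lambda(\xi')\le8\delta$. By proposition 2, they also have $\sigma'\ge\underline\sigma$ and $J(\xi,\xi')\le13\delta$. Maximizing $\psi=-z/7$ within $1/10$ gives the required point.

To test a pair $(\xi'-\xi,z)$, check that $\xi'\in Z$ and $z\le1$, and run the update with budget $13\delta$. Reject if a check fails or the update gives up. Otherwise use proposition 8 to estimate $(f_\lambda(\xi')-f_\lambda(\xi))/\delta$ within $\beta$, and accept if the estimate is at most $z+2-\beta$. In every case undo the update.

With high probability, only points of $K$ are accepted. By convexity, the points of $(1-\beta)K$ satisfy the lower bound on $z$ with $2\beta$ to spare, so they are accepted.

It remains to give a basis. In $q^{O(1)}$ operations we can find affinely independent vertices $\mathbf z_0,\dots,\mathbf z_k$ of $Z$ spanning its affine hull. The barycentric coordinates of all points of $Z$ are bounded by $2^{q^{O(1)}}$. Among the vectors $\mathbf z_j-\xi$, choose $k$ that span the largest volume. The remaining one is their combination with coefficients in $[-1,1]$.

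Put $\zeta=\delta\underline\sigma/(60m)$. Moving from $\xi$ by $\zeta(\mathbf z_j-\xi)$ reduces the slack by at most the fraction $\delta/10$, and it increases $\lambda\chi$ by at most $\delta$. So it increases $f_\lambda$ by less than $2\delta$. The chosen vectors $(\zeta(\mathbf z_j-\xi),0)$, together with $(\mathbf 0,1)$, thus form a basis in $K$ with $\log H\le q^{O(1)}+O(L+\log N)$.

Take $p=\varepsilon/(2N^2)$. Proposition 9 then needs $(q+L+\log N)^{O(1)}$ tests. We fix $C_0$ so large that this number is at most $N$. By (18) and proposition 8, the total cost is $N\cdot\tilde O(mn\delta)+(qL)^{O(1)}$. $\square$

*Proof of theorem 1.* An *epoch* changes $\lambda$, upward or downward, by a factor of at most $3/2$. It uses $N$ equal steps $\lambda_0,\dots,\lambda_N\le\Lambda$. It starts from a point $\xi_0$ with $g_{\lambda_0}(\xi_0)\le\delta$, at which we build a record of age 0. It produces points $\xi_i$ with $g_{\lambda_i}(\xi_i)\le\delta$. By proposition 2(b),

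$$g_{\lambda_i}(\xi_j)\le\big(2+3(i-j)^2\big)\delta\quad\text{for }j<i. \tag{19}$$

In particular $g_{\lambda_i}(\xi_{i-1})\le5\delta$. So proposition 10 finds $\xi_i$ from the record at $\xi_{i-1}$.

To obtain a record at $\xi_i$, let $2^k$ be the largest power of two dividing $i$. Undo updates until the record at $\xi_{i-2^k}$ is restored, and update it to $\xi_i$. The age of the new record is the number of ones in the binary expansion of $i$, which is at most $\log_2N$. By (19) and proposition 2(a,c), the budget $6\cdot4^k\delta$ suffices. These budgets total at most

$$\sum_{k=0}^{\log_2N}\frac N{2^k}\cdot\frac{6\cdot4^k}{N^2}\le12 .$$

By (18) and proposition 10, an epoch costs $\tilde O(mn)+(qL)^{O(1)}$ operations.

We begin with the cost $\chi(\xi)=\|\xi-\xi^0\|_1$. Since $\sigma_{\xi^0}\ge\varepsilon$, we have $\sigma_\xi\le(1+m\chi(\xi)/\varepsilon)\sigma_{\xi^0}$. Hence $\Phi(\xi)\ge\Phi(\xi^0)-3m\chi(\xi)/\varepsilon$, and $\xi^0$ minimizes $f_\Lambda$. In $O(L)$ epochs we decrease $\lambda$ from $\Lambda$ to $\delta/6$.

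Next we switch to $\chi(\xi)=-\tau$. Each of the two costs varies by at most 6 on $Z$, so the gap $g_\lambda$ is now at most $3\delta$. One application of proposition 10 reduces it to $\delta$. In $O(L)$ further epochs we increase $\lambda$ to $\Lambda$.

Let $(\mathbf x,\tau)$ be the final point. The set $D$ contains an optimal portfolio paired with its value, so proposition 2(c) gives $\tau\ge\max_Q\varphi-7/\Lambda$. By (5), $\varphi(\mathbf x)\ge\max_Q\varphi-2\varepsilon$.

Proposition 10 is used $O(LN)$ times. The other random events number $e^{O(L)}$, and each holds with high probability. For large enough constants the total failure probability is therefore at most $\varepsilon$. We stop any run that exceeds the operation bound. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. $\square$

## 6. Conclusions and further research

A stochastic dominance constraint accounts for all risk averse investors at once, and its linear programming formulations are much larger than the table of returns. We have shown that this size need not appear in the running time. For sufficiently many equally probable scenarios, the reference distribution problem and linear programs with dominance constraints can be solved to high accuracy at nearly the cost of evaluating a single portfolio.

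The result concerns asymptotic complexity in the real-number model. The exponents of $q$ and $L$ are large and have not been optimized, and we do not claim that the algorithm competes with cut generation on present data sets. The derivative-free recentering is the natural place to look for savings.

Two assumptions matter for the proof. Equal probabilities allow us to bound the number of outcomes near a threshold through the reference outcomes, so that the weight $\omega$ can be fixed in advance. Rational probabilities can be handled by repeating scenarios, but $m$ then becomes their common denominator. Also, the aspiration levels for the $m$ criteria come from a distribution, which permits the threshold form (1). Our argument does not cover arbitrary probabilities or arbitrary aspiration levels at the same cost.
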